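# Global Convergence of Smoothed Functional Algorithms for Objectives without Spurious Wells

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian smoothed functional algorithm with expanding truncations uses two noisy function values per iteration. Chen and Gao (2015) established its strong consistency for a smooth Lipschitz objective with a single stationary point. We show that, with nondegenerate noise and suitable power-law gains, it converges almost surely to the global minimum of any locally Lipschitz objective without spurious wells, and we give a rate. Degenerate saddles and plateaus are allowed. The condition on wells is necessary. In dimension $d\ge2$ the range of gain exponents is sharp, apart from one boundary case. With an added dither, the result extends to Hölder objectives and to biased or dependent noise.

*Keywords:* Stochastic optimization, smoothed functional estimate, expanding truncations, nonsmooth optimization, global convergence.

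## 1. INTRODUCTION

Many problems in control and learning require minimizing a function $f:\mathbb R^d\to\mathbb R$ of which only noisy values are available. Kiefer and Wolfowitz (1952) used coordinate differences for this purpose. Random perturbations reduce the cost to two observations per step, as in the method of Spall (1992) and the smoothed functional (SF) method of Katkovnik and Kulchitsky (1972) and Styblinski and Tang (1990). Expanding truncations make it unnecessary to assume bounded iterates (Chen et al., 1999).

Chen and Gao (2015) combined Gaussian SF estimates with expanding truncations. Their Theorem 1 gives almost sure convergence when $f$ is continuously differentiable, globally Lipschitz, and has no stationary point other than its minimizer. They left rates and nonsmooth objectives open.

For nonsmooth nonconvex objectives, guarantees for smoothing methods mostly concern stationarity; see Ermoliev et al. (1995), Nesterov and Spokoiny (2017), and Lin et al. (2022). Miasojedow and Zakrzewski (2026) treat measurable objectives with exact evaluations, and show that bounded runs have a subsequence tending to a mollifier-stationary point.

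Excluding nonminimizing limits has required more structure. Pemantle (1990) treats linearly unstable points. Bianchi et al. (2024) and Davis et al. (2026) treat active strict saddles under regularity assumptions. Karatapanis (2018) finds a step-size threshold for degenerate points of finite order in one dimension. Without regularity, the stochastic subgradient method can converge to a nonminimizing point even for a semialgebraic objective (Li, 2026).

The closest idea is due to Maryak and Chin (2001). They observed that the noise of a simultaneous perturbation estimate can play the role of the annealing noise of Gelfand and Mitter (1991). These results allow spurious local minima, but they concern smooth objectives, very slow cooling, and convergence in probability.

We keep the algorithm of Chen and Gao, with step size $a_k=a_1k^{-\alpha}$, $1/2<\alpha\le1$, and smoothing parameter $b_k=b_1k^{-\gamma}$. In the basic case, $d\ge2$, $\tau=\alpha-2\gamma>0$, and the observation errors are i.i.d., nondegenerate, and have all moments. The improvements are as follows.

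1. If $(2d-1)\tau<1-\alpha$, smoothness and uniqueness of the stationary point can be replaced by local Lipschitz continuity and the absence of spurious wells. No growth condition or algebraic structure is needed.
2. Almost surely, $f(x_k)-\min f=O(k^{-\tau}\log k)$, with a constant independent of $f$.
3. Convergence can fail whenever there is a spurious well. If $(2d-1)\tau>1-\alpha$, it fails for some objective without one.

The theorem also covers dithered observations, which permit nowhere differentiable objectives. Our gains and noise are more specific than those of Chen and Gao. Item 3 shows that the larger class of objectives forces a restriction on the gains.

The proof borrows weighted $L^2$ estimates and path arguments from annealing theory (Holley et al., 1989), perturbed test functions from Kushner (1984), and the tilting of weights from Davies (1987). Its main step compares the SF recursion with a reversible diffusion, with an error that the diffusion's own energy dissipation absorbs.

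Section 2 gives the algorithm and assumptions. Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

*Notations:* $|x|$ is the Euclidean norm, $B(x,r)$ is an open ball, and $t_+=\max(t,0)$. For a set $J$, $J^+$ is its closed 1-neighborhood. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2. SMOOTHED FUNCTIONAL ALGORITHMS

### 2.1 Motivation

Let $\eta$ be standard Gaussian in $\mathbb R^d$ and put $F_b(x)=\mathrm E F(x+b\eta)$. If $F$ is globally $\kappa$-Hölder, $0<\kappa\le1$, then

$$\nabla F_b(x)=\mathrm E\Big[\eta\,\frac{F(x+b\eta)-F(x)}{b}\Big]=\mathrm E\Big[\eta\,\frac{F(x+b\eta)-F(x-b\eta)}{2b}\Big].\tag{1}$$

Derivatives of the Gaussian kernel integrate to zero, so

$$|F_b-F|\le Cb^\kappa,\qquad |\nabla^{i+1}F_b|+|\partial_b\nabla^iF_b|\le C_i\,b^{\kappa-i-1}\quad(i\ge0).\tag{2}$$

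The following heuristic explains the threshold and is not used in the proofs. An SF step multiplies the observation error by $\eta$. It therefore resembles a Langevin step at temperature $T\asymp a_k/b_k^2$. At this temperature a bounded Lipschitz landscape consists of about $T^{-d}$ cells, and crossing one cell takes about $T/a_k$ steps. A flat corridor through all the cells takes $T^{-2d}$ crossings. This suggests the condition $T^{1-2d}/a_k\ll k$, that is, $(2d-1)\tau<1-\alpha$.

### 2.2 SF Algorithm with Expanding Truncations

For the one-sided and the two-sided estimate, respectively, set

$$D_k(x,\eta)=\frac{f(x+b_k\eta)-f(x)}{b_k},\ \ \iota=1;\qquad D_k(x,\eta)=\frac{f(x+b_k\eta)-f(x-b_k\eta)}{2b_k},\ \ \iota=2.$$

All results hold for both. Let $\eta_k$ be standard Gaussian, and let $\xi_k$ be the difference of the two observation errors at step $k$. Fix a restart point $x^*$ and positive numbers $M_0<M_1<\cdots\to\infty$. Starting from any $x_1$ and $\sigma_1=0$, define

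$$\hat x_{k+1}=x_k-a_k\eta_k\Big(D_k(x_k,\eta_k)+\frac{\xi_k}{\iota b_k}\Big),\tag{3}$$

$$(x_{k+1},\sigma_{k+1})=\begin{cases}(\hat x_{k+1},\sigma_k),&|\hat x_{k+1}|\le M_{\sigma_k},\\ (x^*,\sigma_k+1),&\text{otherwise.}\end{cases}\tag{4}$$

### 2.3 Assumptions

A *well* is a nonempty bounded open set $U$ with $\inf_Uf<\min_{\partial U}f$. It is *spurious* if it contains no global minimizer.

**H1.** $f$ is locally $\kappa$-Hölder for some $\kappa\in(0,1]$ and has no spurious well. The point $x^*$ lies in a bounded open set $U_0$ with $f(x^*)<\min_{\partial U_0}f$.

**H2.** $a_k=a_1k^{-\alpha}$ and $b_k=b_1k^{-\gamma}$, where $a_1,b_1,\gamma>0$ and $1/2<\alpha\le1$.

**H3.** $\xi_k=c_0k^\nu(\zeta_k+e_k)$, where $c_0>0$, $\nu\ge0$ and $\tau:=\alpha-2\gamma-2\nu>0$. For some filtration $\{\mathscr F_k\}$:

- $\eta_k$ and $\zeta_k$ are $\mathscr F_{k+1}$-measurable, and $\eta_k,\zeta_k,\mathscr F_k$ are independent;
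- the $\zeta_k$ have a common symmetric law with variance one and all moments finite;
- $e_k$ is $\mathscr F_k$-measurable, and $e_k=O(k^{-\mu})$ a.s. for some $\mu>\omega/4$, where $\omega:=1-\alpha-\tau+2\tau/\kappa$.

**H4.** If $\kappa=1$, then $\tau\le\gamma$. If $\kappa<1$, then $\tau=\kappa\gamma$ and $\nu+\tau>1/6$.

**H5.** $\tau+2(d-1)\tau/\kappa<1-\alpha$; equivalently, $2d\tau/\kappa<\omega$.

Since $U_0$ is a well, H1 implies that $f_*=\min f$ exists. Define the noise amplitude and the temperature by

$$s_k=\frac{c_0k^\nu a_k}{\iota b_k},\qquad T_k=\frac{s_k^2}{2a_k}=T_1k^{-\tau}.$$

*Remark 1.* Every well contains a local minimizer. Hence there is no spurious well if all local minimizers are global. The same is true if $f$ attains its minimum and has connected sublevel sets. Thus Condition A1 of Chen and Gao implies H1, once its inequality for $x^*$ is oriented for minimization (it is printed in the opposite direction). Their second test function, $(x^2-1)^3+1$, violates A1 but satisfies H1. If $f$ is coercive, every $x^*$ is admissible.

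*Remark 2.* Nondegenerate i.i.d. observation errors with all moments, independent of the perturbations, satisfy H3 with $\nu=0$ and $e_k=0$ whenever $\alpha>2\gamma$. If also $\kappa=1$ and $d\ge2$, then H5 implies H4, because $3\tau<1-\alpha<\alpha=\tau+2\gamma$.

*Remark 3.* Suppose only that the observation errors are $O(k^{1/16})$ a.s., and that $\eta_k$ is independent of the past and current errors. The errors may be biased, dependent or zero. Add $k^\nu\zeta_k$ to the observed difference, where $\zeta_k$ is a fresh random sign, and take

$$\alpha=\tfrac34,\qquad\gamma=\tfrac1{8d},\qquad\nu=\tfrac12\big(\alpha-(2+\kappa)\gamma\big).$$

Then $\tau=\kappa\gamma$, $\nu\ge3/16$ and $\omega<1/2$. So H2–H5 hold with $\mu=1/8$, for any $d$ and $\kappa$.

## 3. CONVERGENCE

Throughout this section H2–H4 hold. We first take $f$ to be globally $\kappa$-Hölder and bounded below, and study the *free recursion*

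$$X_{k+1}=X_k-a_k\eta_kD_k(X_k,\eta_k)-s_k(\zeta_k+e_k)\eta_k,\qquad k\ge n.\tag{5}$$

After decreasing $\mu$ slightly, $|e_k|\le k^{-\mu}$ holds eventually, almost surely. In (5) we replace $e_k$ by zero whenever this bound fails.

All estimates are conditional on $\mathscr F_n$ and hold for large $n$. They are uniform in $X_n$ and in all functions whose Hölder constants are at most a fixed $L\ge1$. We write $A\lesssim B$ if $A\le n^{o(1)}B$ with this uniformity, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$. A probability is *negligible* if it is $O(n^{-p})$ for every $p$.

Put $T=T_n$ and

$$\ell=n^{-\tau/\kappa},\quad\beta=n^{\tau/\kappa-\gamma},\quad h_k=s_k/\ell,\quad h=h_n,\quad\rho=\lceil h^{-2}\rceil,\quad m=n/\rho,\quad R=(\log n)^{2/3}.$$

Then $0<\omega<1$ and

$$T\asymp\ell^\kappa,\quad b_n\asymp\beta\ell,\quad\beta\le1,\quad\beta^{\kappa-1}=1,\quad h/\beta\asymp n^{-\nu-\tau},\quad m\asymp n^\omega.$$

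Also $e^{CR}\lesssim1$, while $e^{-cR^2}$ is negligible. Fix $\chi>\omega/2$ and set

$$\varepsilon=h^2/\beta+1/m+n^{-\chi}+n^{-2\mu}.$$

The quantity $m(h^2/\beta)^2$ has order $n^{1-2\alpha-2\nu}$ if $\kappa=1$, and order $n^{1-6\nu-6\tau}$ otherwise. Therefore

$$m\varepsilon^2=O(n^{-c}).\tag{6}$$

For a Hölder function $F$, let $\mathcal C(F)$ be the set of $x$ such that $F-f$ is Lipschitz on $B(x,b_nR)$ with constant $n^{-\chi}T/\ell$. Splitting (1) at $|\eta|=R$ gives

$$|\nabla F_{b_k}(x)-\nabla f_{b_k}(x)|\le Cn^{-\chi}T/\ell\qquad(x\in\mathcal C(F),\ n\le k\le3n).\tag{7}$$

A *reference function* is a bounded Hölder function $F\le0$. Given one, define for $n\le k\le3n$

$$V_k(y)=\frac{F_{b_k}(\ell y)}{T_k},\qquad w_k=e^{-V_k},\qquad\mathcal L_k=\frac{\rho h_k^2}{2}\big(\Delta-\nabla V_k\cdot\nabla\big).$$

Let $\|\cdot\|_k$ be the norm of $L^2(w_k\,dy)$. Let $S_k^t$ be the diffusion semigroup generated by $\mathcal L_k$, which is symmetric on this space. By (2),

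$$|V_k(y)-F(\ell y)/T_k|\le C,\qquad|\nabla^iV_k|\le C_i\beta^{1-i}\quad(i\ge1).\tag{8}$$

In particular, $w_k$ varies by a factor $\lesssim1$ on balls of radius $CR$. For $k\le k'\le k+\rho$, (2) and $F\le0$ also give

$$w_k\le e^{C/m}w_{k'},\qquad\text{and the coefficients of }\mathcal L_k-\mathcal L_{k'}\text{ are }O(1/m).\tag{9}$$

We need six lemmas.

**Lemma 1.** Let $g\in L^2\cap L^\infty$, $u(t)=S_k^tg$, and

$$H_r(y)^2=\int_0^2\!\!\int_{B(y,r)}|\nabla u|^2.$$

For $1\le t\le2$ and fixed $i\ge0$, $p\in\{0,1,2\}$ with $i+p\ge1$,

$$|\nabla^i\partial_t^pu(t,y)|\lesssim\beta^{-(i-2)_+}H_1(y).\tag{10}$$

Moreover,

$$|u(1,y)|\le Cw_k(y)^{-1/2}\|g\|_k,\tag{11}$$

$$\|\nabla u(1)\|_k^2+\|H_{3R}\|_k^2\lesssim\|g\|_k^2-\|u(1)\|_k^2.\tag{12}$$

**Proof.** We use two standard interior estimates (Lieberman, 1996, Chapters IV, VI and VII). Let $Q'\subset Q$ be fixed concentric backward cylinders with the same top time, with $Q'$ strictly smaller. Let $\lambda\asymp1$ be constant and $0<\delta<1$. Hölder norms are parabolic.

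(P1) If $\partial_tv=\lambda\Delta v+\mathbf b\cdot\nabla v$ and $|\mathbf b|\le C$, then $v$ and $\nabla v$ have $C^\delta(Q')$ norms at most $C_\delta\|v\|_{L^2(Q)}$. This combines local boundedness, the $W^{2,1}_p$ estimate and Sobolev embedding.

(P2) If $\partial_tv=\lambda\Delta v+q$, then $\nabla^2v$ and $\partial_tv$ have $C^\delta(Q')$ norms at most $C_\delta(\|q\|_{C^\delta(Q)}+\sup_Q|v|)$.

Take $Q=(t-\frac12,t]\times B(y,1)$. Let $\bar u(s)$ be the mean of $u(s)$ against a fixed smooth probability density supported in $B(y,1)$. Integration by parts gives $|\bar u'(s)|\le C\|\nabla u(s)\|_{L^2(B(y,1))}$. By the Poincaré inequality, $v=u-\bar u(t)$ therefore satisfies $\|v\|_{L^2(Q)}\le CH_1(y)$.

Apply (P1) to $v$. Then apply (P2) to $v,\nabla v,\nabla^2v,\dots$ on shrinking cylinders. The source for $\nabla^iv$ is a bounded multiple of $\nabla^i(\nabla V_k\cdot\nabla v)$, and (8) gives $\|\nabla^{1+j}V_k\|_{C^\delta}\le C\beta^{-j-\delta}$. By induction,

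$$\|\nabla^{i+2}v\|_{C^\delta}+\|\nabla^i\partial_tv\|_{C^\delta}\le C_{i,\delta}\,\beta^{-i-(i+1)\delta}H_1(y).$$

The functions $\partial_tu$ and $\partial_t^2u$ solve the same equation as $v$, so the argument applies to them in turn. As $\delta$ is arbitrary, (10) follows.

Estimate (11) follows from (P1) and $\|u(s)\|_k\le\|g\|_k$. Finally, $\frac d{dt}\|u\|_k^2=-\rho h_k^2\|\nabla u\|_k^2$, and $\|\nabla u(t)\|_k$ is nonincreasing by the spectral theorem. Fubini's theorem gives $\|H_{3R}\|_k^2\lesssim\int_0^2\|\nabla u\|_k^2\,dt$. These facts prove (12). ∎

Put $Y_k=X_k/\ell$. A *block* is an interval $[k,k+\rho]$ with $k\in\{n,n+\rho,\dots\}$ and $k\le2n$. It is *calm* if $|Y_i-Y_k|\le R$ throughout. It is *good* if, in addition, $X_i\in\mathcal C(F)$ for $k\le i<k+\rho$.

**Lemma 2.** Except with negligible probability, all blocks are calm. If $g\ge0$ in Lemma 1 and $k$ starts a block, then

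$$\mathrm E\big[u(1,Y_{k+\rho})\mathbb 1_{\{\text{the block is good}\}}\mid\mathscr F_k\big]\le u(2,Y_k)+n^{o(1)}\varepsilon H_{2R}(Y_k).\tag{13}$$

**Proof.** Write $Y_{i+1}=Y_i+U_i+W_i$, where

$$U_i=-h_i(\zeta_i+e_i)\eta_i,\qquad W_i=-\frac{a_i}{\ell}\eta_iD_i(X_i,\eta_i).$$

Since $\beta^{\kappa-1}=1$, we have $|W_i|\le Ch^2(1+|\eta_i|^2)$. By moment inequalities for i.i.d. sums, the sums of $|W_i|$ and of $h_i^2(|\zeta_i|+1)^2$ over a block are at most $C$, except with negligible probability. Given $\mathscr F_i$ and $\zeta_i$, the vector $U_i$ is centered Gaussian. The exponential martingale inequality then bounds the remaining probability of a displacement $R$ by $Ce^{-cR^2}$. This proves the first claim.

*Localization.* Put $y=Y_k$ and $H=H_{2R}(y)$. Take a smooth cutoff $0\le\psi\le1$, equal to one on $B(y,R+1)$ and supported in $B(y,R+2)$, with derivatives bounded independently of $n$. Set $v=\psi u+(1-\psi)u(2,y)$. Then $v\ge0$. By (10), on $[1,2]\times\mathbb R^d$,

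$$|\nabla^j\partial_t^pv|\lesssim\beta^{-(j-2)_+}H\qquad(j+p\ge1,\ p\le2).\tag{14}$$

*Correction for higher moments.* Fix an integer $p_0\ge2$ with $2p_0(\nu+\tau)>1$. Consider the formal series

$$\Phi(z)=\sum_{q\ge1}\frac{\mathrm E\zeta^{2q}}{q!}z^{q-1},\qquad\Phi(0)=1.$$

Let $A(z)$ be $1/\Phi(z)$ truncated at degree $p_0-1$, and put $A_i=A(h_i^2\Delta/2)$. Since $h\le\beta$, (14) gives

$$|\nabla^j\partial_t^p(A_iv-v)|\lesssim h^2\beta^{-j}H\qquad(j\ge0,\ p\le2).\tag{15}$$

So $A_iv$ also satisfies (14).

Put $t_i=2-(i-k)/\rho$ and $\varphi=A_iv(t_{i+1})$. Below, expectations are conditional on $\mathscr F_i$, and derivatives are evaluated at $(t_{i+1},Y_i)$. Taylor's formula gives

$$\mathrm E\varphi(Y_i-h_i\zeta_i\eta_i)-\varphi(Y_i)=\sum_{q=1}^{p_0}\frac{\mathrm E\zeta^{2q}}{q!}\Big(\frac{h_i^2\Delta}2\Big)^q\varphi+O\big(h^{2p_0+2}\|\nabla^{2p_0+2}\varphi\|_\infty\big).$$

By the choice of $A$, the right side equals $\frac12h_i^2\Delta v$ up to an error at most

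$$C\sum_{q=p_0+1}^{2p_0}h^{2q}\|\nabla^{2q}v\|_\infty\lesssim h^2(h/\beta)^{2p_0}H\lesssim h^2\varepsilon H.$$

*The remaining increments.* The function $z\mapsto\mathrm E_\eta\varphi(Y_i-h_iz\eta)$ is even, and its second derivative is $\tilde O(h^2H)$. As $\zeta_i$ is symmetric, replacing $\zeta_i$ by $\zeta_i+e_i$ changes the expectation by $\tilde O(h^2e_i^2H)$. Next,

$$\varphi(Y_i+U_i+W_i)-\varphi(Y_i+U_i)=\nabla\varphi\cdot W_i+\nabla^2\varphi[U_i,W_i]+\tilde O\big((|U_i|^2|W_i|/\beta+|W_i|^2)H\big).$$

The variable $\zeta_i$ is centered and independent of $(\eta_i,W_i)$. So the bilinear term has expectation $\tilde O(h^3|e_i|H)$, and $h|e_i|\le h^2+e_i^2\le\varepsilon$. Using (1), and (15) with $j=1$, we obtain

$$\mathrm E\varphi(Y_{i+1})-\varphi(Y_i)=\frac{h_i^2}2\Delta v-\frac{a_i}\ell\nabla f_{b_i}(X_i)\cdot\nabla v+\tilde O(h^2\varepsilon H).$$

Suppose $X_i\in\mathcal C(F)$ and $|Y_i-y|\le R$. Then $v=u$ near $Y_i$. By (7) and (9), the right side is $\rho^{-1}\partial_tv+\tilde O(h^2\varepsilon H)$.

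*Summation.* By (14) and (15), uniformly in space,

$$A_iv(t_{i+1})-A_iv(t_i)=-\rho^{-1}\partial_tv(t_{i+1})+\tilde O(h^4H),\qquad(A_{i+1}-A_i)v=\tilde O(h^2H/n).$$

Stop at the first $i$ with $X_i\notin\mathcal C(F)$ or $|Y_i-y|>R$, and at $k+\rho$ at the latest. Until then, $A_iv(t_i,Y_i)$ has conditional drift $\tilde O(h^2\varepsilon H)$ per step. Sum over at most $\rho$ steps and use (15) at both ends. The expected stopped value of $v$ is at most $u(2,y)+\tilde O(\varepsilon H)$. This value is nonnegative, and on a good block it equals $u(1,Y_{k+\rho})$. ∎

The errors in (13) would be too large if simply added over $m$ blocks. The next lemma uses (12) to make their cost quadratic in $\varepsilon$.

**Lemma 3.** Let $\mathcal Z$ be a Borel set, possibly empty, and let $K\ge1$. Suppose that for $n\le k\le2n$ and all $u\in W^{1,2}(\mathbb R^d)$,

$$\int_{\mathcal Z^+}u^2w_k\lesssim K\big(\|\nabla u\|_k^2+n^{-1}\|u\|_k^2\big).\tag{16}$$

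Fix $\delta>0$ and put $\theta=n^{-\delta}/K$. Let $N>n$ be the start of a block, and let $I_N$ count the earlier blocks $[k,k+\rho]$ with $Y_k\in\mathcal Z$. Then, for every bounded Borel set $J$,

$$\mathrm E\big[(1+\theta)^{I_N}\mathbb 1_{\{\text{all blocks before }N\text{ are good},\ Y_N\in J\}}\big]\le C\Big(\frac{\int_{J^+}w_N}{w_n(Y_n)}\Big)^{1/2}.\tag{17}$$

**Proof.** Our diffusions have uniformly bounded coefficients. Each stays within distance one of its starting point for a unit of time with probability at least $c$. Suppose $0\le\phi(y)\le\tilde\phi(y')$ whenever $|y-y'|\le1$. Then $\phi\le CS_k^{1-t}\tilde\phi$, and hence

$$S_k^t\phi\le CS_k^1\tilde\phi\qquad(0\le t\le1).\tag{18}$$

Write $k^-=\max(k-\rho,n)$. Working backwards over the blocks, we construct nonnegative $g_k\in L^2\cap L^\infty$ and put $\Psi_k=S^1_{k^-}g_k$. Start with $g_N=C\mathbb 1_{J^+}$, so that $\Psi_N\ge\mathbb 1_J$. Given $g=g_{k+\rho}$, let $u(t)=S_k^tg$ and $H=H_{3R}$, and define

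$$g_k=u(1)+\Lambda\varepsilon H+\Lambda\theta\,\mathbb 1_{\mathcal Z^+}\big(u(1)+H\big).$$

We claim that, for a sufficiently large $\Lambda=n^{o(1)}$,

$$\big(1+\theta\mathbb 1_{\mathcal Z}(Y_k)\big)\,\mathrm E\big[\Psi_{k+\rho}(Y_{k+\rho})\mathbb 1_{\{\text{good}\}}\mid\mathscr F_k\big]\le\Psi_k(Y_k).\tag{19}$$

Since $\Psi_{k+\rho}=u(1)$, the expectation is bounded by (13). Duhamel's formula reads

$$u(2)=S^1_{k^-}u(1)+\int_0^1S^t_{k^-}(\mathcal L_k-\mathcal L_{k^-})u(2-t)\,dt.$$

By (9), (10) and (18), both the integral and the error in (13) are $\lesssim\varepsilon S^1_{k^-}H$. For the terms containing $\theta$, (10) gives

$$u(2,y)+H_{2R}(y)\lesssim u(1,y')+H(y')\qquad(|y-y'|\le1).$$

Another use of (18) proves (19).

For large $n$ we have $\Lambda\varepsilon\le1$ and $\Lambda\theta\le1$, so

$$g_k^2\le(1+1/m)u(1)^2+(1+m)\Lambda^2\varepsilon^2H^2+3\Lambda\theta\,\mathbb 1_{\mathcal Z^+}(u(1)+H)^2.$$

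Put $\mathcal D=\|g\|_k^2-\|u(1)\|_k^2$. By (12) and (16),

$$\|g_k\|_k^2\le(1+1/m)(\|g\|_k^2-\mathcal D)+n^{o(1)}\big[(m\varepsilon^2+\theta K)\mathcal D+\theta Kn^{-1}\|g\|_k^2\big].$$

By (6), the total coefficient of $\mathcal D$ is negative. With (9) this gives $\|g_k\|_k^2\le e^{C/m}\|g_{k+\rho}\|_{k+\rho}^2$, and so $\|g_n\|_n\le C\|g_N\|_N$. Iterating (19) bounds the left side of (17) by $\Psi_n(Y_n)$. Now apply (11). ∎

**Lemma 4.** Let $G$ be Hölder and bounded below, and put $C_0=d+10$. With probability at least $1-n^{-3}$,

$$G(X_k)\le G(X_n)+C_0T_n\log n$$

for all $k\in[n,2n]$ such that $X_n,\dots,X_{k-1}\in\mathcal C(G)$. Consequently, with probability at least $1-2n^{-3}$,

$$\sup_{k\ge n}f(X_k)\le f(X_n)+CT_n\log n.\tag{20}$$

**Proof.** Use the reference function $F=\min(G-G(X_n)-C_0T\log n,\,0)$. Let $k$ be the first index with $F(X_k)\ge-L(b_nR)^\kappa$. If the first assertion fails, then $k\le2n$ and $X_n,\dots,X_{k-1}\in\mathcal C(F)$.

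Assume that all blocks are calm, and let $N$ be the last block start not exceeding $k$. The earlier blocks are good, and $Y_N$ belongs to

$$J=\{y:F(\ell y)\ge-CTR,\ |y-Y_n|\le nR\}.$$

Since $R=o(\log n)$, we have $N>n$. By (8), $\int_{J^+}w_N\lesssim n^d$ and $w_n(Y_n)\ge cn^{C_0}$. Apply Lemma 3 with $\mathcal Z=\emptyset$ and sum over $N$. The failure probability is $\lesssim n^{1+(d-C_0)/2}=n^{-4}$.

For (20), note that $\mathcal C(f)=\mathbb R^d$ and apply the first assertion at times $n,2n,4n,\dots$ ∎

**Lemma 5.** Let $F$ be a reference function, and let $Z$ be a finite set on which $F\ge-T\log^2n$. Suppose each $z\in Z$ has a chain $z=z_0,\dots,z_q$, $q\le K_1$, such that

$$|z_{i+1}-z_i|\le C\ell,\qquad F(z_i)\le F(z),\qquad F(z_q)\le F(z)-T\log n.$$

Suppose each ball of radius $\ell$ contains at most $K_2$ points of these chains, counted with multiplicity. Fix $\delta>0$. Except with negligible probability, at most $K_1K_2\rho n^\delta$ indices $k\in[n,2n]$ satisfy

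$$\operatorname{dist}(X_k,Z)\le C\ell\quad\text{and}\quad X_n,\dots,X_{k-1}\in\mathcal C(F).$$

**Proof.** Let $\mathcal Z=\bigcup_{z\in Z}B(z/\ell,2R)$ and $K=K_1K_2$. For one chain, put $B_i=B(z_i/\ell,3R)$ and $B_i'=B(z_i/\ell,4R)$. Compare the means of $u$ on $B_i$ and $B_{i+1}$ by the Poincaré inequality on $B_i'$. The Cauchy–Schwarz inequality then gives

$$\int_{B_0}u^2\lesssim K_1\sum_{i=0}^q\int_{B_i'}|\nabla u|^2+\int_{B_q}u^2.$$

By (8) and $T_k\le T$,

$$\sup_{B_0}w_k\lesssim\inf_{B_i'}w_k,\qquad\sup_{B_0}w_k\lesssim n^{-1}\inf_{B_q}w_k.$$

Over all chains, each point lies in $\lesssim K_2$ of the balls $B_i'$. Summing over $Z$ proves (16).

Suppose all blocks are calm and the asserted count is exceeded. Then more than $Kn^\delta$ of the half-open blocks contain a counted index, and each of them starts in $\mathcal Z$. Let $N$ be the start of the last one. All earlier blocks are good, $I_N\ge Kn^\delta-1$, and $Y_N\in J:=\mathcal Z\cap B(Y_n,nR)$.

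We have $w_n\ge1$ and $\int_{J^+}w_N\le e^{C\log^2n}$. Apply Lemma 3 with $\theta=n^{-\delta/2}/K$, use Markov's inequality, and sum over $N$. The probability is at most $\exp(C\log^2n-cn^{\delta/2})$. ∎

We now return to a locally Hölder objective $f$. Let $f^{(r)}$ be its composition with the projection onto the closed ball of radius $r+2$ about the origin. This function is bounded and globally Hölder.

**Lemma 6.** Assume H1–H5, fix $r\ge1$, and run (5) with $f^{(r)}$. With probability at least $1-n^{-2}$, some $k\in[n,2n)$ satisfies

$$|X_k|>r\quad\text{or}\quad f(X_k)\le f_*+4T_n\log n.\tag{21}$$

**Proof.** Let $\bar k\ge n$ be the first index satisfying (21), and let $L\ge1$ be a Hölder constant of $f^{(r)}$. Tile $\mathbb R^d$ by closed cubes of side $\ell$. Fix a cube $Q$ meeting $\{|x|\le r\}$, with center $z$. We bound the number of visits to $Q$ before $\min(\bar k,2n)$.

Call a cube *low* if it contains a point where $f\le f(z)$. Consider the cubes reachable from $Q$ through successively intersecting low cubes. One of them contains a global minimizer or is not contained in $B(0,r+1)$. Otherwise their union would be compact, and each of its points with $f\le f(z)$ would be interior. Its interior would then be a spurious well.

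A shortest such sequence of cubes yields a chain $z=z_0,\dots,z_q=z'$ in $B(0,r+2)$ with $f(z_i)\le f(z)$ and steps at most $2\sqrt d\,\ell$. It has $O(\ell^{-d})$ points, with $O(1)$ of them in any ball of radius $\ell$. Its endpoint $z'$ is a global minimizer or satisfies $|z'|>r+\frac12$. Define

$$F(x)=\min\big(f^{(r)}(x)-f(z)-2C_0T\log n,\,0\big)-\big(2T\log n-L|x-z'|^\kappa\big)_+.$$

For either kind of endpoint, $L|X_k-z'|^\kappa>4T\log n$ when $k<\bar k$. The last term of $F$ thus vanishes within distance $C\ell R$ of these iterates. If it does not vanish at $z$, then $Q$ is not visited before $\bar k$. Otherwise

$$F(z)=-2C_0T\log n,\qquad F(z_i)\le F(z),\qquad F(z')\le F(z)-2T\log n.$$

Condition on the first visit to $Q$ occurring at a time $n'\in[n,2n)$, and apply Lemmas 4 and 5 from that time. The scales at $n'$ and $n$ are comparable, and $T_{n'}\log n'\le T\log n$. By Lemma 4,

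$$f^{(r)}(X_k)\le f(z)+CT+C_0T\log n\qquad(n'\le k\le2n).$$

Hence $F-f^{(r)}$ is constant on $B(X_k,b_{n'}(\log n')^{2/3})$ for $n'\le k<\min(\bar k,2n)$. By Lemma 5, $Q$ is visited at most $C\ell^{-d}\rho n^\delta$ times in this period. The total failure probability is at most $2n^{-3}$.

There are $O(\ell^{-d})=o(n^{1/2})$ relevant cubes. So, with probability at least $1-n^{-2}$,

$$\min(\bar k,2n)-n\le C\ell^{-2d}\rho n^\delta\le Cn^{1-\omega+2d\tau/\kappa+\delta}.$$

By H5 this is less than $n$ when $\delta$ is small. ∎

We can now prove the main result.

**Theorem 1.** Assume H1–H5, and let $\{x_k\}$ be given by (3)–(4) with any initial value. Almost surely, there are only finitely many truncations, and

$$f(x_k)-\min f\le(2d+28)\,T_1k^{-\tau}\log k\qquad\text{for all sufficiently large }k.$$

In particular, $\operatorname{dist}(x_k,\operatorname{argmin}f)\to0$ a.s. If the minimizer $x^0$ is unique, then $x_k\to x^0$ a.s.

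**Proof.** For positive integers $r,n$, let $X^{r,n}$ be the free recursion for $f^{(r)}$ started from $x_n$ at time $n$. By the Borel–Cantelli lemma, the following hold almost surely for every $r$.

- For all large $n$, $X^{r,n}$ satisfies the conclusions of Lemma 4, with $G=f^{(r)}$, and of Lemma 6.
- $\sup_{k\ge n}|X^{r,n}_{k+1}-X^{r,n}_k|\to0$ as $n\to\infty$.
- For all large $k$, $b_k|\eta_k|\le1$ and $|e_k|\le k^{-\mu}$.

Fix such a sample path. For large $n$, the algorithm agrees with $X^{r,n}$ as long as it stays in $\{|x|\le r\}$ and is not truncated.

Choose $r$ with $U_0\subset B(0,r)$. If there were infinitely many truncations, there would be arbitrarily large $n$ with $x_n=x^*$ and $M_{\sigma_n}>r$. For such $n$, $X^{r,n}$ cannot leave $U_0$. Indeed, by (20) and the smallness of the steps, the segment of its first exit would meet $\partial U_0$ at a point where $f\le f(x^*)+o(1)$. So no further truncation occurs, which is a contradiction.

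The sequence is therefore bounded. Enlarge $r$ so that $|x_k|\le r$ for all $k$. Given a large $N$, put $n=\lceil N/2\rceil$. Lemma 6 provides $k\in[n,2n)$ with $f(x_k)\le f_*+4T_n\log n$. Since $k\le N\le2k$, Lemma 4 gives

$$f(x_N)-f_*\le(d+14)T_n\log n\le(2d+28)T_N\log N.$$

The remaining assertions follow from boundedness and continuity. ∎

## 4. EXAMPLES

We show that the conditions on the landscape and on the gains are needed.

**Theorem 2.** Let $\kappa=1$, and assume H2 and H3 with $e_k=0$. In each case below there is an initial value such that, for all sufficiently large $M_0$,

$$\mathrm P\Big\{\liminf_{k\to\infty}f(x_k)>\inf f\Big\}>0.$$

(a) $\tau\le\gamma$, and $f$ is any locally Lipschitz function with a spurious well.

(b) $d\ge2$ and $\tau>\gamma$, for a suitable $f$.

(c) $d\ge2$, $\tau\le\gamma$ and $(2d-1)\tau>1-\alpha$, for a suitable $f$.

In (b) and (c), $f$ is locally Lipschitz and coercive and has a unique minimizer. Every point is joined to the minimizer by a path along which $f$ does not increase. Thus H1 holds for every $x^*$.

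**Proof.** For any $n$, the first $n$ iterates stay in any prescribed neighborhood of $x_1$ with positive probability: it suffices that $|\zeta_k|\le1$ and that $\eta_k$ is small for $k<n$. Also, the probability that $b_k|\eta_k|\le\frac12$ for all $k\ge n$ tends to one.

It is therefore enough to confine a free recursion, started near $x_1$ at a large time, with probability at least $1/2$. The confining region must be bounded, and $f$ must be bounded away from its infimum there. The free recursion may use any objective that agrees with $f$ within distance $\frac12$ of the region.

**(a)** Let $x_1$ minimize $f$ over the spurious well. As in the proof of Theorem 1, (20) and the smallness of the steps confine the recursion to the well.

**(b)** Here smoothing creates a trap. Write $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$ and set

$$f^0(x)=(1+t^2)|x'|,\qquad f(x)=f^0(x)+\begin{cases}(-t-2)_+,&t\le2,\\|t-3|-1,&t\ge2.\end{cases}$$

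The minimum is $-1$, attained at $(3,0)$. Shrinking $x'$ to zero and then moving $t$ to $3$ never increases $f$. On $B(0,2)$ we have $f=f^0\ge0$. We take $x_1=0$ and run (5) with $f^0$. For $|x|\le1$, (1) remains valid and $|D_k(x,\eta)|\le C(1+|\eta|^3)$.

We have $f^0_b=(1+t^2+b^2)\phi(x')$, where $\phi(x')=\mathrm E|x'+b\eta'|$. The function $\phi$ is convex, $\phi(0)=cb$, and $\phi(x')\ge\max(cb,|x'|)$. Hence

$$x\cdot\nabla f_b^0(x)\ge2cbt^2+(|x'|-cb)_+.$$

This is nonnegative, and it is at least $c'b|x|^2$ when $4cb\le|x|\le1$. For $|X_k|\le1$ and an integer $p\ge1$, Taylor's formula gives

$$\mathrm E\big[|X_{k+1}|^{2p}\mid\mathscr F_k\big]-|X_k|^{2p}\le-2pa_k|X_k|^{2p-2}X_k\cdot\nabla f^0_{b_k}(X_k)+C_p\big(s_k^2|X_k|^{2p-2}+s_k^{2p}\big).$$

Let $r_k$ be a large constant multiple of $\max\big(b_k,s_k,\sqrt{T_k/b_k}\big)$. The right side is nonpositive when $|X_k|\ge r_k$, and is at most $C_p'r_k^{2p}$ otherwise. Since $\tau>\gamma$, these bounds are summable for large $p$. Thus

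$$|X_k|^{2p}+C_p'\sum_{i\ge k}r_i^{2p},$$

stopped on leaving the unit ball, is a nonnegative supermartingale. If $n$ is large and $X_n$ is near zero, the maximal inequality makes the probability of leaving less than $1/2$.

**(c)** We construct a flat corridor that is too long to traverse. Since $\omega<2d\tau$, we can choose $\tau'\in(0,\tau)$ and $\chi$ with

$$\omega/2<\chi<\tau+(d-1)\tau'.$$

Put $p_1=0$, $p_{j+1}=p_j+j^{-2}$, $p_\infty=\lim p_j$, and $\mathbf 1=(1,\dots,1)$. Give the cube $[p_j,p_{j+1}]^d$ a regular grid with $N_j=2\lceil2^{j\tau'}\rceil+1$ points per side and spacing $r_j=j^{-2}/(N_j-1)$.

Let $\Gamma_j$ be a path along grid edges from $p_j\mathbf 1$ to $p_{j+1}\mathbf 1$ that visits every grid point exactly once. Since $N_j$ is odd, such a path exists by induction on $d$: traverse successive layers in alternating directions. Let $\Gamma$ consist of all the $\Gamma_j$ and the segment from $p_\infty\mathbf 1$ to $x^0=(p_\infty+3)\mathbf 1$. Define

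$$f^0(x)=\operatorname{dist}(x,\Gamma),\qquad f(x)=f^0(x)-(1-|x-x^0|)_+.$$

The unique minimizer is $x^0$, with value $-1$. Moving straight to a nearest point of $\Gamma$ and then along $\Gamma$ to $x^0$ never increases $f$. Within distance one of $[0,p_\infty]^d$ we have $f=f^0\ge0$. We take $x_1=0$ and run (5) with $f^0$.

Put $C_1=2C_0+4$. For $n=2^j$, let $E_j$ be the event

$$\operatorname{dist}(X_n,\Gamma_1\cup\dots\cup\Gamma_{j-1})\le C_1T_n\log n.$$

We show that on $E_j$, except with conditional probability $O(n^{-3})$, the recursion stays near $\Gamma_1\cup\dots\cup\Gamma_j$ during $[n,2n]$ and $E_{j+1}$ holds. First, Lemma 4 gives

$$f^0(X_k)\le(C_0+C_1)T\log n=o(r_j)\qquad(n\le k\le2n).\tag{22}$$

*The recursion does not pass $\Gamma_j$.* Assign the values $i/(N_j^d-1)$, $0\le i<N_j^d$, to the successive grid points of $\Gamma_j$, and let $I$ be their multilinear interpolation. Let $\pi:\mathbb R\to[p_j,p_{j+1}]$ be the continuous map that equals each grid value within distance $r_j/4$ of that value, has slope two in the gaps, and is constant beyond the ends. Apply $\pi$ coordinatewise and set

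$$\psi=(T\log^2n)\,I\circ\pi.$$

The global Lipschitz constant of $\psi$ is $O(T\log^2n/r_j)=o(1)$. Within distance $r_j/4$ of the part of $\Gamma$ before $\Gamma_j$, we have $\psi=0$. Within that distance of the part after $\Gamma_j$, we have $\psi=T\log^2n$. The map $\pi$ sends the $r_j/4$-neighborhood of each edge of $\Gamma_j$ into that edge. On such a neighborhood, $\psi$ has Lipschitz constant at most

$$\frac{2T\log^2n}{(N_j^d-1)r_j}=n^{-\tau-(d-1)\tau'+o(1)}\le n^{-\chi}T/\ell.$$

Since $b_nR=o(r_j)$, (22) places the iterates in $\mathcal C(f^0+\psi)$. Lemma 4 with $G=f^0+\psi$ now gives

$$\psi(X_k)\le(C_0+C_1)T\log n<T\log^2n.$$

So, for $n\le k\le2n$, every point of $\Gamma$ nearest to $X_k$ lies in $\Gamma_1\cup\dots\cup\Gamma_j$.

*The recursion returns close to $\Gamma$.* Put $C_2=C_0+C_1+1$ and apply Lemma 5 to

$$F=\min(f^0-C_2T\log n,\,0),\qquad Z=\{z\in\ell\mathbb Z^d:T\log n\le f^0(z)\le C_2T\log n\}.$$

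For each chain, move a distance $T\log n$ straight toward a nearest point of $\Gamma$, in steps of order $\ell\asymp T$. Then $K_1K_2$ is at most a power of $\log n$. By (22), the iterates lie in $\mathcal C(F)$, and those with $f^0(X_k)\ge2T\log n$ are within distance $C\ell$ of $Z$. Lemma 5 shows that there are only $o(n)$ of the latter.

Hence $f^0(X_k)<2T\log n$ for some $k\in[n,2n]$. Lemma 4, applied from the first such time, gives

$$f^0(X_{2n})\le(C_0+2)T\log n\le C_1T_{2n}\log(2n).$$

This proves $E_{j+1}$. The failure probabilities are summable over $j$, so starting at a sufficiently large $j$ gives the required confinement. ∎

## 5. CONCLUSION

With suitable gains, the observation noise carries the SF algorithm past every stationary point and plateau that is not enclosed in a well. The algorithm therefore finds the global minimum almost surely under a purely topological condition on the landscape. For locally Lipschitz objectives, i.i.d. errors and $d\ge2$, the threshold between success and failure is

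$$(2d-1)(\alpha-2\gamma)=1-\alpha.$$

We have not settled the case of equality. For Hölder objectives we have not determined the full range of admissible gains. Convergence to a single point when the minimizer is not unique is also left open.
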